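# Generalization of Deterministic Recurrent Networks via Stochastic Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

*Recurrent neural networks* (RNNs) apply one weight matrix at every step of a sequence. Their known uniform generalization bounds pay for the width, or for a norm whose powers can grow exponentially with the sequence length. We determine the price of removing the width. Consider non-expansive networks of width $w$ and effective horizon $\tau$, whose matrices have squared Frobenius norm at most $r$. With ReLU activations, their Rademacher complexity on $n$ sequences is
$$\tau\,\min\Big\{1,\sqrt{r\min\{w,r\tau\}/n}\Big\},$$
up to logarithmic and $r^{o(1)}$ factors, provided that neither of $r,\tau$ is exponential in the other. Hence one must pay for the width or for the horizon, even though the weights are tied. With tanh activations this trade-off disappears: networks of rank $r$ have complexity $\widetilde O(\tau r^3/\sqrt n)$. The optimal horizon exponent for wide low-rank networks is therefore $3/2$ for ReLU and $1$ for tanh. Both width-free bounds come from adding white noise to the recurrence and bounding the effect of switching it off.

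## 1. Introduction

Norm-based generalization bounds aim to control a network through the size of its weights rather than their number. For feedforward networks there are many such results (Bartlett et al., 2017; Golowich et al., 2018; Hsu et al., 2021). RNNs raise a further question, because their depth is the sequence length and all their layers share the same weights.

The standard way to exploit this sharing is to count parameters. For non-expansive networks, Chen et al. (2020) obtain a Rademacher complexity of $\widetilde O(\tau w/\sqrt n)$, where $\tau$ is also the scale of the output. They leave open whether other norms or other structure can reduce the dependence on the network size. Unrolling the network and peeling its layers removes the width, but replaces it with the $T$-th power of a Frobenius or $\ell_1$ norm, where $T$ is the sequence length.

We approach the problem with an idea from reinforcement learning. Montenegro et al. (2024) analyze a deterministic policy through a copy perturbed by white noise, and bound the loss from switching the noise off. Their *action-based* (AB) noise is redrawn at each step and pays more for the horizon. Their *parameter-based* (PB) noise is drawn once and pays for the number of parameters. An RNN is also a fixed deterministic rule run in closed loop, so the same two perturbations apply. For us, their purpose is to make the network cheap to describe.

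**Original Contributions.**

- With AB noise, we prove a bound of $\widetilde O(\tau^{3/2}r/\sqrt n)$ for ReLU networks, with no dependence on the width. We also sharpen parameter counting to $\widetilde O(\tau\sqrt{rw/n})$.
- We prove that the smaller of these two bounds is optimal up to logarithmic and $r^{o(1)}$ factors, even for networks of rank $r$.
- With PB noise, we show that tanh networks escape the trade-off. After division by the output scale, their complexity depends only logarithmically on both width and horizon.

The noise is only a device of the analysis, and every bound concerns the original deterministic network. All proofs are in the appendices.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix of spectral norm at most one. The letters $C,c$ denote positive absolute constants that may change between occurrences. We assume $n\ge4$.

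**Recurrent Networks.** Let $\phi$ be the ReLU or tanh, applied coordinatewise. A network of width $w$ maps a sequence $x=(x_1,\dots,x_T)$ in $\mathbb R^d$ to $f(x)$ through
$$h_0=0,\qquad z_t=Uh_{t-1}+Wx_t,\qquad h_t=\phi(z_t)\in\mathbb R^w,\qquad f(x)=v^\top h_T .$$
A bias can be supplied by a constant input coordinate.

**Rademacher Complexity.** For a class $\mathcal F$ and independent uniform signs $\varepsilon_j$, let
$$\mathfrak R_n(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\varepsilon_jf(x^j).$$
The outer supremum is over the input dimension and over samples $x^1,\dots,x^n$ with $\|x^j_t\|\le1$. This quantity governs uniform convergence and margin bounds (Bartlett and Mendelson, 2002). For a fixed sample, $\mathcal N(\epsilon)$ is the covering number in root-mean-square distance.

## 3. White-Noise Rollouts

We adapt the two perturbations of Montenegro et al. (2024). The first is used for ReLU and acts on the whole sample.

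Let $X_t\in\mathbb R^{d\times n}$ have columns $x_t^j/(T\sqrt n)$, so that $\|X_t\|_F\le1/T$. Set $A_t=U$ for $t\le T$. Treat the readout as a final step with $A_{T+1}=v^\top$ and no input term. By homogeneity, the recursion
$$Z_0=0,\qquad Z_t=A_t\phi(Z_{t-1})+WX_t$$
ends at $Z_{T+1}=(f(x^j))_{j\le n}/(T\sqrt n)$.

**Definition 3.1 (AB rollout).** An AB rollout is a process
$$\widetilde Z_0=0,\qquad \widetilde Z_t=A_t\phi(\widetilde Z_{t-1})+WX_t+E_t,$$
in which each $E_t$ has mean zero given the past. Its noise level is $V=\sum_t\mathbb E\|E_t\|_F^2$. We write $H_t=\phi(\widetilde Z_t)$.

**Definition 3.2 (PB rollout).** Let $\psi(a)=a-\phi(a)$. A PB rollout draws independent nonnegative $\xi_1,\dots,\xi_w$ of mean one. It then uses the activation $a\mapsto a-\xi_i\psi(a)$ in neuron $i$ at every step.

A neuron with $\xi_i=0$ becomes linear, so sparse PB noise leaves few nonlinear neurons to describe.

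## 4. Fundamental Assumptions

**Assumption 4.1 (Non-expansive network).** $\|U\|\le\rho\le1$, $\|W\|\le1$ and $\|v\|\le1$.

The parameter $\rho$ acts as a discount factor. The *effective horizon* is $\tau=\min\{T,(1-\rho)^{-1}\}$, and $|f(x)|\le\tau$. We use one of two further conditions, with $1\le r\le w$.

**Assumption 4.2 (Frobenius budget).** $\|U\|_F^2\le r$ and $\|W\|_F^2\le r$.

**Assumption 4.3 (Low rank).** $U$ and $W$ have rank at most $r$.

Let $\mathcal F_\phi$ be the class of width-$w$ networks satisfying Assumptions 4.1 and 4.2. Let $\mathcal F_\phi^{\rm lr}\subseteq\mathcal F_\phi$ be the class satisfying Assumptions 4.1 and 4.3. Low-rank RNNs are a standard model in neuroscience (Mastrogiuseppe and Ostojic, 2018).

## 5. Switching Off the Noise

Assumption 4.1 holds throughout this section. The common principle is that a network cannot dissipate more energy than its inputs supply. Perturbations proportional to the dissipation therefore have a small total effect, however long the sequence.

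**Lemma 5.1 (Energy budget).** *For either activation:*

*(i) $\sum_{t=1}^T(\|z_t\|^2-\|Uh_t\|^2)\le T^2$.*

*(ii) For $\gamma\le1/2$, deleting all singular values of $U$ and $W$ that are at most $\gamma$ changes $f(x)$ by at most $3\gamma T$.*

**AB Noise.** Fresh noise accumulates in quadrature, and the noisy rollout inherits the energy budget.

**Theorem 5.2 (Switching off AB noise).** *Every AB rollout satisfies:*

*(i) $\mathbb E\|\widetilde Z_t-Z_t\|_F^2\le V$ for all $t\le T+1$.*

*(ii) $\sum_{t=1}^T\mathbb E[\|\widetilde Z_t\|_F^2-\|UH_t\|_F^2]\le4+2V$.*

**PB Noise.** Noise that is drawn once repeats its error at every step. For tanh, dissipation compensates for this repetition.

Take a network in $\mathcal F^{\rm lr}_{\tanh}$. Let the columns of $E\in\mathbb R^{w\times k}$, with $1\le k\le3r+1$, be orthonormal and span a space containing $v$ and the ranges of $U$, $U^\top$ and $W$. Let $e_i$ be the rows of $E$. Neurons with $e_i=0$ have no effect and are discarded. Define
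$$G(s)=E^\top\tanh(Es)=s-\sum_ie_i\psi(e_i^\top s),\qquad \Phi(s)=\sum_i(e_i^\top s)\,\psi(e_i^\top s).$$
Put $M=E^\top UE$, $u_t=E^\top Wx_t$ and $\bar v=E^\top v$. Then $z_t=Es_t$, where
$$y_0=0,\qquad s_t=My_{t-1}+u_t,\qquad y_t=G(s_t),\qquad f(x)=\bar v^\top y_T. \tag{1}$$
A PB rollout replaces $G$ by $\widetilde G(s)=s-\sum_i\xi_ie_i\psi(e_i^\top s)$.

**Theorem 5.3 (Switching off PB noise).** *Let $\gamma\le1/2$.*

*(i) There is a PB noise with $\xi_i\le w$ for which the following holds with probability at least $1/2$. At most $Ck^5\gamma^{-2}\log^2(wT/\gamma)$ of the $\xi_i$ are nonzero, and for all $s,s'$ of norm at most $2T$,*
$$\|\widetilde G(s')-G(s)\|^2\le\|s'-s\|^2+\gamma^2(\Phi(s)+1). \tag{2}$$

*(ii) Let $\widehat G$ be any map that satisfies (2) with $\Phi(s)+2$ in place of $\Phi(s)+1$. Using $\widehat G$ in (1) changes the output by at most $2\gamma T$. This holds for every contraction $M$ and all $u_t,\bar v$ in the unit ball.*

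Inequality (2) says that the perturbed map inherits non-expansiveness up to an additive slack. It plays the role that inherited weak gradient domination plays in Montenegro et al. (2024).

## 6. Sample Complexity Analysis

### 6.1. General Analysis

It is enough to describe networks with $\rho=1$ to relative accuracy $\gamma$.

**Lemma 6.1.** *(i) Keeping only the last $T'=\min\{T,\lceil\tau\ln n\rceil\}$ inputs changes every output by at most $\tau/n$.*

*(ii) Let $\Lambda\ge1$. If $\ln\mathcal N(C\gamma T)\le\Lambda/\gamma^2$ on every sample for all $\gamma\in[n^{-1/2},1/2]$, then $\mathfrak R_n\le C'T\sqrt{\Lambda/n}\,\ln n$.*

### 6.2. Sample Complexity of ReLU and Tanh Networks

**Theorem 6.2 (ReLU).** *Up to a polynomial in $\log(n\tau)$,*
$$\mathfrak R_n(\mathcal F_{\rm ReLU})=\widetilde O\left(\tau\sqrt{\frac{r\min\{w,r\tau\}}{n}}\right).$$

The term $r\tau$ comes from an AB rollout. At each step it describes a subspace of dimension $2r$, which holds the persistent part of the state, and it samples $O(r/\gamma^2)$ neurons to estimate the rest. The rest is paid for by dissipation, so the number of neurons per step does not grow with $T$.

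**Theorem 6.3 (Tanh).** *Up to a polynomial in $\log(nw\tau)$,*
$$\mathfrak R_n(\mathcal F^{\rm lr}_{\tanh})=\widetilde O\left(\frac{\tau r^3}{\sqrt n}\right),\qquad \mathfrak R_n(\mathcal F_{\tanh})=\widetilde O\left(\tau\Big(\frac{r^6}{n}\Big)^{1/14}\right).$$

Under either assumption, $\mathrm{poly}(r/\epsilon)\,\mathrm{polylog}(w\tau)$ sequences thus bring the complexity below $\epsilon$ times the output scale. The proof relies on tied weights, since one sample of neurons serves all steps.

| Class | Parameter counting ($d\le w$) | Our upper bound | Our lower bound |
|---|---|---|---|
| ReLU, Frobenius or low rank | $\tau w/\sqrt n$ | $\tau\sqrt{r\min\{w,r\tau\}/n}$ | the same, up to $r^{o(1)}$ |
| Tanh, low rank | $\min\{\tau,\sqrt w\}\,w/\sqrt n$ | $\tau r^3/\sqrt n$ | $\tau/\sqrt n$ |

*Table 1. Rademacher complexity, without logarithmic factors and the trivial cap at $\tau$. The second column is from Chen et al. (2020). The lower bounds hold under the conditions of Section 7.*

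## 7. About the Horizon–Width Trade-off

The AB analysis describes each step separately, so one might expect tied weights to allow a better bound. For ReLU they do not.

**Theorem 7.1 (Lower bound for ReLU).** *If $w\ge r\ge C\log(2\tau)$ and $\tau\ge C\log(2r)$, then for every $n$,*
$$\mathfrak R_n(\mathcal F^{\rm lr}_{\rm ReLU})\ \ge\ \frac{e^{-C\sqrt{\log r\,\log\log r}}}{\log^4(r\tau)}\;\tau\,\min\left\{1,\sqrt{\frac{r\min\{w,r\tau\}}n}\right\}.$$

In particular, no bound of the form $\tau^a\,\mathrm{poly}(r)\,\mathrm{polylog}(nw\tau)/\sqrt n$ holds with $a<3/2$.

The construction stores about $\min\{w/r,\tau\}$ lookup tables in one matrix. Each table is weak, but it acts on the state for $\tau$ steps while the other tables remain exactly silent. Such silence is possible because ReLU dissipates no energy on a whole half-line. Tanh dissipates symmetrically, and only the output scale remains.

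**Proposition 7.2 (Lower bound for tanh).** *If $w\ge\tau^3$, then $\mathfrak R_n(\mathcal F^{\rm lr}_{\tanh})\ge\tau/(4\sqrt n)$.*

## 8. Related Works

**Recurrent networks.** Without norm constraints, the VC dimension of RNNs grows with the sequence length (Koiran and Sontag, 1998). Zhang et al. (2018) perturb the parameters in a PAC-Bayes argument, while Chen et al. (2020) and Cheng et al. (2024) cover them. These bounds are polynomial in the width. Tu et al. (2020) avoid the width through matrix $\ell_1$ norms, whose powers need not stay bounded under Assumption 4.1. Fathollah Pour and Ashtiani (2023) obtain a logarithmic dependence on the length by injecting noise. Their guarantee counts parameters and applies to the noisy network.

**Feedforward networks.** Bartlett et al. (2017) cover one layer at a time by Maurey sampling. Hsu et al. (2021) sample neurons and obtain a stable-rank bound at rate $n^{-1/4}$, which is the closest precursor of our AB rollout. A recent preprint (arXiv:2612.08890) gives a width-independent bound under Frobenius and operator norm constraints. These works concern untied layers.

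**Techniques.** Unbiased compression was used for generalization by Daniely and Granot (2019). Our debiasing step is the randomized telescoping of Rhee and Glynn (2015). The PB noise is sensitivity sampling (Langberg and Schulman, 2010). We bound the sensitivities by peeling, as in Varadarajan and Xiao (2012), using barycentric spanners (Awerbuch and Kleinberg, 2008). The lower bound combines convex potential layers (Meunier et al., 2022), the equilibrium view of recurrence (Winston and Kolter, 2020), and local decoding of Reed–Muller codes (see Yekhanin, 2012).

## 9. Conclusions

We determined the Rademacher complexity of non-expansive ReLU RNNs in width, horizon, Frobenius budget and sample size, up to logarithmic and $r^{o(1)}$ factors. We also showed that low-rank tanh networks have a strictly smaller horizon exponent.

Some gaps remain. We do not claim that the powers of $r$ or the exponent $1/14$ in Theorem 6.3 are optimal. Gated and expansive recurrences are not covered. Finally, the lower bounds limit uniform convergence over the class, and a particular training algorithm may do better.

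## A. Standard Tools: Quick Reference

Rounding always means rounding toward zero.

**(A1) Integer codes.** Listing the positions and values of the nonzero entries of $a\in\mathbb Z^m$ gives a prefix code. Its length is at most
$$C\min\{(1+\|a\|^2)\log(2m),\ m\log(2m+\|a\|)\}.$$

**(A2) Covering the inputs.** The arrays $(Bx^j_t)_{j,t}$, for $B\in\mathbb R^{k\times d}$ with $\|B\|_F^2\le r$, have a root-mean-square $\gamma$-cover of log-size $Ckr\gamma^{-2}\log(knT)$ when $\gamma\le1$.

Indeed, restrict to the span of the inputs and use an eigenbasis of their second-moment matrix. Round the entries of $B$ to multiples of $\gamma/\sqrt k$. The mean squared error is at most $\gamma^2$, and the resulting integer vector has squared norm at most $kr/\gamma^2$. Now apply (A1).

**(A3) Flattening.** For any $J$ vectors $a\in\mathbb R^k$, some orthogonal $O$ satisfies $\|Oa\|_\infty\le\|a\|\sqrt{2\ln(4kJ)/k}$ for all of them. This follows from a random rotation, the spherical tail bound $2e^{-kt^2/2}$, and a union bound.

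**(A4) Bernstein's inequality.** Consider a sum of independent centered terms, each bounded by $b$, with total variance $\sigma^2$. With probability at least $1-2e^{-u}$, its absolute value is at most $\sigma\sqrt{2u}+bu$.

**(A5) Matrix Chernoff bound** (Tropp, 2012). If $a_i\in\mathbb R^m$ are independent unit vectors with $\sum_i\mathbb Ea_ia_i^\top=I$, then $\Pr(\|\sum_ia_ia_i^\top\|\ge t)\le m(e/t)^t$ for $t\ge e$.

**(A6) Dudley's bound.** For a class bounded by $T$ and any $0<\alpha\le T$, the Rademacher complexity on a sample is at most $C\alpha+Cn^{-1/2}\int_\alpha^T\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$.

## B. Proofs from Section 5

**Proof of Lemma 5.1.** (i) Since $\|h_{t-1}\|\le t-1$, we have $\|z_t\|^2\le\|Uh_{t-1}\|^2+2t-1$. Sum over $t$.

(ii) First truncate $U$ to $U'$, and mark the new states with primes. Then
$$z_t-z'_t=U'(h_{t-1}-h'_{t-1})+(U-U')h_{t-1},$$
and the two terms are orthogonal. The singular value decomposition gives
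$$\|(U-U')h\|^2\le\frac{\gamma^2}{1-\gamma^2}\big(\|h\|^2-\|Uh\|^2\big). \tag{3}$$
Summing, and using (i) with $\|h_t\|\le\|z_t\|$, gives $\|z_T-z'_T\|\le2\gamma T$. Truncating $W$ then adds an error of at most $\gamma$ per step. ∎

**Proof of Theorem 5.2.** The cross term with $E_t$ has mean zero, and the noiseless update is non-expansive. Hence
$$\mathbb E\|\widetilde Z_t-Z_t\|_F^2\le\mathbb E\|\widetilde Z_{t-1}-Z_{t-1}\|_F^2+\mathbb E\|E_t\|_F^2,$$
which proves (i). As $\|Z_t\|_F\le1$, we get $\mathbb E\|H_t\|_F\le1+\sqrt V$. So, for $t\le T$,
$$\mathbb E\|\widetilde Z_t\|_F^2\le\mathbb E\|UH_{t-1}\|_F^2+\frac{2(1+\sqrt V)}T+\frac1{T^2}+\mathbb E\|E_t\|_F^2 .$$
Sum over $t$ and use $2\sqrt V\le1+V$ to obtain (ii). ∎

For tanh, put $\Psi(a)=a\psi(a)$ and $D(a,b)=(b-a)(\psi(b)-\psi(a))\ge0$.

**Lemma B.1.** *The function $\Psi$ is even and convex, and for all real $a,b$:*

*(a) $\Psi(ta)\le t^4\Psi(a)$ for $t\ge1$;*

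*(b) $\psi(a)^2\le\Psi(a)\le a^2-\tanh^2a$;*

*(c) $(b-a)^2\psi(b)^2\le2D(a,b)\Psi(b)$, and $|(b-a)\psi(b)|\le2(\Psi(a)+\Psi(b))$;*

*(d) $\Psi(b)\le16\Psi(a)+4D(a,b)$.*

*Proof.* Since $\psi'=\tanh^2$, the function $\psi$ is odd, increasing, 1-Lipschitz, and convex on $[0,\infty)$. So $\Psi$ is even and convex. For (a), integrate the square of $\tanh(ta)\le t\tanh a$ over $a\ge0$ to get $\psi(ta)\le t^3\psi(a)$. Part (b) follows from $|\psi(a)|\le|a|$ and $a^2-\tanh^2a=\psi(a)(a+\tanh a)$.

For (c) and (d), assume $b>0$ by symmetry. The secant slope of $\psi$ between $a$ and $b$ is at least $\psi(b)/(2b)$:

- For $a\ge0$, convexity gives a slope of at least $\psi(b)/b$.
- For $-b\le a<0$, the slope is $(\psi(b)+\psi(|a|))/(b+|a|)\ge\psi(b)/(2b)$.
- For $a<-b$, use the same formula and $\psi(|a|)/|a|\ge\psi(b)/b$.

This proves the first part of (c). The second follows by bounding $|a|$ and $b$ by their maximum.

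For (d), if $b\le2|a|$, apply (a). Otherwise $D(a,b)\ge\frac b2(\psi(b)-\psi(b/2))\ge\Psi(b)/4$. ∎

**Proof of Theorem 5.3.**

*Step 1: the noise.* Partition the rows $e_i$ into groups $\mathcal B_1,\mathcal B_2,\dots$, taking each time a maximum-volume basis of the span of the remaining rows. By Cramer's rule, a row in $\mathcal B_j$ is a combination of the rows of $\mathcal B_l$ with coefficients in $[-1,1]$, for every $l\le j$. Convexity and Lemma B.1(a) then give
$$\Psi(e_i^\top s)\le k^3\sum_{i'\in\mathcal B_l}\Psi(e_{i'}^\top s).$$
Set $\sigma_i=k^3/j$ for $i\in\mathcal B_j$. Average over $l\le j$, and repeat the argument with $a^2$ in place of $\Psi(a)$. We obtain
$$\Psi(e_i^\top s)\le\sigma_i\Phi(s),\qquad\|e_i\|^2\le\sigma_i,\qquad\sum_i\sigma_i\le k^4(1+\ln w). \tag{4}$$

Let $\eta=\gamma/50$, $u=Ck\log(wT/\gamma)$, $K=u/\eta^2$ and $p_i=\min\{1,K\sigma_i\}$. Let $\xi_i=1/p_i$ with probability $p_i$, and $\xi_i=0$ otherwise. Then $\xi_i\le w$. By (4) and Markov's inequality, the sparsity claim holds with probability at least $3/4$.

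*Step 2: one pair of states.* Fix $s,s'$ and write
$$\Delta=s'-s,\quad a_i=e_i^\top s,\quad b_i=e_i^\top s',\quad \mathcal D=\sum_iD(a_i,b_i),\quad\bar\Phi=\Phi(s)+\Phi(s').$$
We have $\widetilde G(s')-G(s)=\Delta-g-\zeta$, where
$$g=\sum_ie_i(\psi(b_i)-\psi(a_i)),\qquad\zeta=\sum_i(\xi_i-1)e_i\psi(b_i).$$
Here $\Delta^\top g=\mathcal D$, and $\|g\|^2\le\mathcal D$ because $\psi$ is increasing and 1-Lipschitz. Using $\|g+\zeta\|^2\le\frac32\|g\|^2+3\|\zeta\|^2$,
$$\|\widetilde G(s')-G(s)\|^2\le\|\Delta\|^2-\tfrac12\mathcal D+2|\Delta^\top\zeta|+3\|\zeta\|^2. \tag{5}$$

Only indices with $p_i=K\sigma_i<1$ contribute to $\zeta$. By Lemma B.1(c) and (4), the sum $\Delta^\top\zeta=\sum_i(\xi_i-1)(b_i-a_i)\psi(b_i)$ has terms bounded by $2\bar\Phi/K$ and variance at most $2\mathcal D\bar\Phi/K$. So (A4) gives
$$|\Delta^\top\zeta|\le2\eta\sqrt{\mathcal D\bar\Phi}+2\eta^2\bar\Phi\le\mathcal D/8+10\eta^2\bar\Phi .$$

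For a unit vector $y$, Lemma B.1(b) and (4) show that $y^\top\zeta$ has terms bounded by $\sqrt{\bar\Phi}/K$ and variance at most $\bar\Phi/K$. Applying (A4) on a $1/2$-net of $5^k$ directions gives $\|\zeta\|\le6\eta\sqrt{\bar\Phi}$.

Thus, except with probability $2(1+5^k)e^{-u}$, the right side of (5) is at most $\|\Delta\|^2-\mathcal D/4+128\eta^2\bar\Phi$. Lemma B.1(d) gives $\bar\Phi\le17\Phi(s)+4\mathcal D$. By the choice of $\eta$, the right side of (5) is therefore at most $\|\Delta\|^2+\gamma^2\Phi(s)$.

*Step 3: all pairs.* Since $\xi_i\le w$, both sides of (2) are $\mathrm{poly}(w,T)$-Lipschitz on the ball of radius $2T$. Take a net of pairs fine enough that their difference changes by at most $\gamma^2$ between a pair and its nearest net point. Its size is at most $(wT/\gamma)^{Ck}$. If the constant in $u$ is large enough, Step 2 holds on the whole net with probability at least $3/4$. This proves (i).

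*Step 4: the rollout.* System (1) is the reduction of the network with $U=EME^\top$, $W=E$ and inputs $u_t$. Lemmas 5.1(i) and B.1(b) therefore give $\sum_t\Phi(s_t)\le T^2$. By induction, the squared distance between the two rollouts is at most $\gamma^2(T^2+2T)\le(2\gamma T)^2$. Since $\|s_t\|\le T$, this also keeps both rollouts in the ball of radius $2T$, as the induction requires. ∎

## C. Proofs from Section 6

**Proof of Lemma 6.1.** If $T'<T$, then $\tau=(1-\rho)^{-1}$. The state at time $T-T'$ has norm at most $\tau$, and its effect is contracted by $\rho^{T'}\le1/n$. This proves (i). Part (ii) is (A6) with $\alpha$ of order $T/\sqrt n$. ∎

By part (i), it suffices to prove Theorems 6.2 and 6.3 with $\rho=1$ and $\tau=T$.

For the AB bound, a sender who knows the network describes its outputs to a receiver who knows only the sample. Both use fixed rules to select bases and singular value decompositions. Let $\lambda=\log_2(4n)$.

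**Lemma C.1 (Unbiased description of a neuron).** *Suppose the receiver knows a subspace $S\subseteq\mathbb R^n$ of dimension at most $k$, where $k\ge1$, and a matrix $Q$ with $n$ columns. Let $y=s+bQ$ be a row vector with $s\in S$. There is a random prefix-coded message of expected length at most*
$$C\big(k\lambda(1+\|s\|)+\lambda^3(1+\|b\|^2)\big)$$
*from which the receiver computes $\hat h$ satisfying*
$$\mathbb E\hat h=\phi(y),\qquad\mathbb E\|\hat h-\phi(y)\|^2\le\tfrac12\big(\|Q\|_F^2+1/n\big).$$

*Proof.* Put $\kappa^2=\|Q\|_F^2+1/n$ and $\eta_j=2^{-j}/(6\sqrt\lambda)$ for $j\ge0$. Round the coordinates of $s$ in an orthonormal basis of $S$ to multiples of $\eta_j/n$. Round the at most $n$ coordinates of $b$ along the left singular vectors of $Q$ to multiples of $\eta_j$. The resulting $y_j$ satisfies $\|y_j-y\|\le\sqrt2\eta_j\kappa$. By (A1), describing it costs at most
$$Ck(\lambda+j+\|s\|)+C\min\{\lambda+\lambda^24^j\|b\|^2,\ n(\lambda+j+\|b\|)\}$$
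bits.

Draw $J\ge1$ with probabilities $p_j$ proportional to $4^{-j}+2^{-j}/n$. The normalizing factor lies in $[1,3]$. Send $J$, $y_0$, $y_{J-1}$ and $y_J$, and set
$$\hat h=\phi(y_0)+\frac{\phi(y_J)-\phi(y_{J-1})}{p_J}.$$
The mean telescopes to $\phi(y)$. The variance is at most
$$\sum_{j\ge1}\frac{18\eta_j^2\kappa^2}{p_j}\le\frac{\kappa^2}{2\lambda}\sum_{j\ge1}\min\{1,n2^{-j}\}\le\frac{\kappa^2}2 .$$
For the expected length, use the first entry of the minimum when $j\le\lambda$, where $p_j\le C4^{-j}$. Use the second when $j>\lambda$, where $p_j\le C2^{-j}/n$. ∎

**Proof of Theorem 6.2, horizon term.** We may assume $Tr^2\le n$, since otherwise the bound is trivial. Fix $\gamma\in[n^{-1/2},1/2]$ and $K=\lceil74r/\gamma^2\rceil$.

*Step 1: the rollout.* At time $t$, the receiver knows a matrix $Q_t\in\mathbb R^{K\times n}$ and a subspace $S_{t-1}\subseteq\mathbb R^n$ of dimension at most $2r$, with orthogonal projector $P_{t-1}$. The sender maintains
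$$\widetilde Z_t=Y_t+WX_t,\qquad Y_t=A_tH_{t-1}P_{t-1}+B_tQ_t,\qquad\|B_t\|_F^2\le r. \tag{6}$$
Initially $S_0=\{0\}$, $B_1=0$ and $Q_1=0$. The rows of $Y_t$ lie in $S_{t-1}+\mathrm{rowspan}(Q_t)$, a known space of dimension at most $2r+K$. For $t=1,\dots,T$, the sender does two things.

(a) Let $\Pi$ project onto the left singular vectors $u$ of $U$ whose squared singular values exceed $1/2$. There are at most $2r$ of them. For each, send $u^\top Y_t$, rounded to multiples of $n^{-2}$ in an orthonormal basis of the known space. Let $S_t$ be the span of the rounded vectors. Then $\|\Pi Y_t(I-P_t)\|_F^2\le2rn^{-3}\le1/T$.

(b) Let $a_i$ be the columns of $A_{t+1}$. Draw $K$ independent neurons with probabilities $\pi_i=\|a_i\|^2/\|A_{t+1}\|_F^2$, or uniformly if $A_{t+1}=0$. For a drawn neuron $i$, let $y$ be row $i$ of $\widetilde Z_t/\sqrt{\pi_i}$. By (6), $y=s+bQ$, where $s\in S_{t-1}$, the matrix $Q$ stacks $Q_t$ and $X_t$, and $b$ is row $i$ of $[B_t,W]/\sqrt{\pi_i}$. Describe $\phi(y)$ by Lemma C.1, independently for each draw. Each draw supplies a row $\hat h(I-P_t)/\sqrt K$ of $Q_{t+1}$ and a column $a_i/\sqrt{K\pi_i}$ of $B_{t+1}$.

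Every such column has squared norm at most $r/K$, so (6) is maintained. Put $R_t=H_t(I-P_t)$. By homogeneity of the ReLU, $B_{t+1}Q_{t+1}$ has conditional mean $A_{t+1}R_t$. Hence (6) is an AB rollout, with $E_1=0$ and $E_{t+1}=B_{t+1}Q_{t+1}-A_{t+1}R_t$.

*Step 2: the noise level.* Let $q_t=\mathbb E\|Q_t\|_F^2$. Independence of the draws, Lemma C.1 and $T\le n$ give
$$\mathbb E\|E_{t+1}\|_F^2\le\frac rKq_{t+1},\qquad q_{t+1}\le\mathbb E\|R_t\|_F^2+\frac{q_t}2+\frac1T. \tag{7}$$
In particular, all second moments are finite. Split $H_t=(H_t-\widetilde Z_t)+(I-\Pi)Y_t+\Pi Y_t+WX_t$ to get
$$\|R_t\|_F^2\le4\big(\|H_t-\widetilde Z_t\|_F^2+\|(I-\Pi)Y_t\|_F^2+2/T\big).$$
For the ReLU, $\|H_t-\widetilde Z_t\|_F^2=\|\widetilde Z_t\|_F^2-\|H_t\|_F^2$. Also $Y_t=UH_{t-1}+E_t$, so the computation in (3) at threshold $1/\sqrt2$ gives
$$\mathbb E\|(I-\Pi)Y_t\|_F^2\le\mathbb E\big[\|H_{t-1}\|_F^2-\|UH_{t-1}\|_F^2\big]+\mathbb E\|E_t\|_F^2.$$
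Theorem 5.2(ii) now yields $\sum_t\mathbb E\|R_t\|_F^2\le24+12V$. Summing (7) gives $\sum_tq_t\le50+24V$, and then $V\le\gamma^2(50+24V)/74$. Therefore $V\le\gamma^2$.

*Step 3: counting.* In (b), $\mathbb E\|b\|^2\le2r$ and $\mathbb E\|s\|^2\le\mathbb E\|H_{t-1}\|_F^2\le4$. So (b) costs at most $CKr\lambda^3$ expected bits. By (A1) and $\mathbb E\|Y_t\|_F\le3$, step (a) costs at most $CKr\lambda$. Finally, send $\widetilde Z_{T+1}=Y_{T+1}$, rounded as in (a), with error at most $n^{-3/2}\le\gamma/4$. The total expected length is at most $\ell=C\lambda^3Tr^2/\gamma^2$.

By Theorem 5.2(i) and Markov's inequality, some realization has length at most $3\ell$ and error at most $(\sqrt3+1/4)\gamma\le2\gamma$. The decoding rule does not depend on the network. Hence
$$\ln\mathcal N(2\gamma T)\le C\lambda^3Tr^2/\gamma^2,$$
and Lemma 6.1(ii) applies. ∎

**Proof of Theorem 6.2, width term.** We may assume $w\le n$. Make four successive replacements.

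1. Truncate $U$ to rank at most $k=\lfloor r/\gamma^2\rfloor$, as in the proof of Lemma 5.1(ii). The error is at most $2\gamma T$.
2. Write $U$ as a product of a $w\times k$ and a $k\times w$ contraction. Replace each factor by an element of a $\gamma/(2T)$-net of contractions. The error is at most $\gamma T$, and the log-size is $Cwk\log(T/\gamma)$.
3. Replace $v$ by an element of a $\gamma$-net of the unit ball. The error is at most $\gamma T$.
4. Cover the vectors $Wx^j_t$ by (A2). Errors add at most linearly over time, so the root-mean-square output error is at most $\gamma T$.

Thus $\ln\mathcal N(5\gamma T)\le Cwr\gamma^{-2}\log(nT)$, and Lemma 6.1(ii) applies. ∎

**Proof of Theorem 6.3.** Write a network in $\mathcal F^{\rm lr}_{\tanh}$ in the form (1). Cover its inputs $u^j_t$ by (A2), and project the approximations onto the unit ball. Replace $M$ from a $\gamma/T$-net of contractions, and $\bar v$ from a $\gamma$-net of the unit ball. Since $G$ is non-expansive, the root-mean-square error is at most $3\gamma T$.

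Next, fix a realization of the noise that satisfies Theorem 5.3(i). Round each pair $(e_i,\xi_i)$ with $\xi_i\ne0$ to a grid of mesh $(\gamma/(wT))^C$. On the ball of radius $2T$, the left side of (2) is $\mathrm{poly}(w,T)$-Lipschitz in these parameters. So the rounded map meets the condition of Theorem 5.3(ii), and using it adds an error of at most $2\gamma T$. Each retained neuron takes $Ck\log(wT/\gamma)$ bits, and $k\le4r$. Altogether,
$$\ln\mathcal N(5\gamma T)\le Cr^6\gamma^{-2}\log^3(nwT)\qquad\text{for }\gamma\in[n^{-1/2},1/2].$$
Lemma 6.1(ii) gives the first claim.

For $\mathcal F_{\tanh}$, first apply Lemma 5.1(ii) to reach rank at most $r/\gamma^2$. This gives $\ln\mathcal N(8\gamma T)\le Cr^6\gamma^{-14}\log^3(nwT)$. Apply (A6) with $\alpha$ of order $T(r^6/n)^{1/14}$. ∎

## D. Proofs from Section 7

Until the last proof, $\phi$ is the ReLU. The first lemma lets us design the recurrence in a small state space.

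**Lemma D.1 (Simulation).** *Let $M\in\mathbb R^{k\times k}$ and $N\in\mathbb R^{p\times k}$ be contractions, and let $\|\bar v\|\le1$. The map $G(s)=s-N^\top\phi(Ns)$ is non-expansive. Consider system (1) with this $G$ on $J$ constant input sequences $u_t=u^j$, with $\|u^j\|\le1$. Put $R=\sqrt{2\ln(4kJT)}$.*

*There is a ReLU network of width $p+2k$ and rank at most $k+1$, satisfying Assumption 4.1 with $\rho=1$, whose output on the constant input $(u^j,R)/\sqrt{1+R^2}$ is $\bar v^\top y_T^j/\sqrt{1+R^2}$ for every $j$.*

*Proof.* The map $G$ is continuous and piecewise linear, with symmetric Jacobians between $0$ and $I$. So it is non-expansive, and $\|s^j_t\|\le t$.

Let $\bar N=(I-N^\top N)^{1/2}$. By (A3), choose an orthogonal $O$ with $\|O\bar Ns^j_t\|_\infty\le Rt/\sqrt k$ for all $j,t$. Define an isometry on $\mathbb R^k\times\mathbb R$ by
$$E(s,o)=\Big(-Ns,\ \frac{o\mathbf 1/\sqrt k+O\bar Ns}{\sqrt2},\ \frac{o\mathbf 1/\sqrt k-O\bar Ns}{\sqrt2}\Big).$$
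At $(s^j_t,Rt)$ the last two blocks are nonnegative. Using $-\phi(-a)=a-\phi(a)$, we get $E^\top\phi(E(s^j_t,Rt))=(G(s^j_t),Rt)$.

Take $U=E(M\oplus1)E^\top$, $W=E$ and $v=E(\bar v,0)$. On input $(u^j,R)$, induction gives $z_t=E(s_t^j,Rt)$. Rescale by homogeneity. ∎

Reading one entry of a unit vector of $m$ signs gives a signal of only $m^{-1/2}$. The next lemma avoids most of this loss by encoding the signs.

**Lemma D.2 (Decoder).** *Let $\nu\ge1$ be an integer, let $q\ge8\nu$ be a power of two, and let $m=q^\nu$. There are a random $\omega\in\{\pm1\}^m$, a set $\mathcal I$ of at least $m/(4\nu)^\nu$ coordinates, unit vectors $\chi_p\in\mathbb R^m$ for $p\in\mathcal I$, and a fixed network*
$$\mathrm{Dec}(a,\chi,e)=D_3\,\phi\big(D_2\,\phi(D_1(a,\chi,e))\big)$$
*on $\mathbb R^m\times\mathbb R^m\times\mathbb R$ with the following properties.*

*(i) The entries of $\omega$ are uniform and 4-wise independent, and those in $\mathcal I$ are independent.*

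*(ii) The hidden widths are $4m+1$ and $m$, and $\prod_i\|D_i\|\le Cq^3$.*

*(iii) $\mathbb E|\mathrm{Dec}(\omega/\sqrt m,\chi_p,1)-\omega_p|\le1/4$ and $\mathrm{Dec}(0,\chi_p,1)=0$.*

*Proof.* Choose $\Omega\subseteq\mathbb F_q$ of size $\lfloor q/(2\nu)\rfloor\ge4$, and let $\mathcal I=\Omega^\nu$. Draw a uniform polynomial $P$ on $\mathbb F_q^\nu$ with individual degrees below $|\Omega|$. Put $\omega_x=(-1)^{\operatorname{tr}P(x)}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. Such polynomials interpolate arbitrary values on $\mathcal I$, and on any four points. This proves (i).

The total degree is at most $q-2$, so $P$ sums to zero on every affine line. The nonzero points split into $m'=(m-1)/(q-1)\ge m/q$ punctured lines $\ell$ through the origin. For each of them,
$$\omega_p=\prod_{x\in\ell}\omega_{p+x}=\mathrm{saw}\Big(\sum_{x\in\ell}\omega_{p+x}\Big),$$
where
$$\mathrm{saw}(s)=-1+\phi(s+q-1)+2\sum_{i=1}^{q-2}(-1)^i\phi(s+q-1-2i).$$
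This function is 1-Lipschitz and vanishes at zero.

Let $F$ be the orthogonal Walsh–Hadamard matrix of the additive group, and let $\chi_p$ be its $p$-th column. The first hidden layer consists of the four blocks $\phi(\pm Fa\pm8q\chi)$ and of $\phi(e)$, so $\|D_1\|\le16q$. From these, a contraction forms
$$b=\tfrac12F\big(|Fa+8q\chi|-|Fa-8q\chi|\big).$$
For $\chi=\chi_p$, this clips the entries of $Fa$ at magnitude $8q/\sqrt m$, multiplies them by the signs of $\chi_p$, and transforms back. Without clipping, $b$ would be the translate $(a_{p+x})_x$.

For $a=\omega/\sqrt m$, part (i) gives $\mathbb E(Fa)_i^4\le3/m^2$. The expected squared clipping error is therefore at most $3/(8q)^2$.

The last two layers compute $\frac1{m'}\sum_\ell\mathrm{saw}(\sqrt m\sum_{x\in\ell}b_x)$ when $e=1$. They use $\phi(e)$ and the $m-1$ neurons
$$\phi\Big(\sum_{x\in\ell}b_x+\frac{(q-1-2i)e}{\sqrt m}\Big),\qquad 0\le i\le q-2 .$$
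The lines are disjoint, so $\|D_2\|\le2q$ and $\|D_3\|\le1+2m/m'\le3q$. The computed average is $q$-Lipschitz in $b$ and equals $\omega_p$ at the exact translate. Its expected error is at most $\sqrt3/8<1/4$. If $a=0$, then $b=0$ and the output is zero. ∎

**Proof of Theorem 7.1.**

*Step 0: parameters.* It suffices to treat $\rho=1$ and $T=\lfloor\tau\rfloor$. For general $\rho$, replace $U$ by $\rho U$ and $x_t$ by $\rho^{t-1}x_t$, and prepend zero inputs. This multiplies the outputs by $\rho^{\lfloor\tau\rfloor-1}\ge1/e$.

Set $\nu=\lceil\sqrt{\log r/\log\log r}\rceil$, and let $q$ be the largest power of two with $m=q^\nu\le r/100$. The hypotheses make $r$ large, so $q\ge8\nu$. Each of $q$, $r/m$ and $(4\nu)^\nu$ is at most $e^{C\sqrt{\log r\log\log r}}$.

For a large constant $C_0$, put
$$\theta=\frac{C_0\ln(rT)}T\le\frac12,\qquad L=\min\{\lfloor1/\theta\rfloor-1,\ \lfloor w/r\rfloor\}\ge1 .$$
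Choose unit vectors $\kappa_1,\dots,\kappa_L$ with pairwise inner products in $[-1/4,1/4]$. Random vectors achieve this in dimension $d_0=O(\log(2L))\le r/100$. Let $g_l$ be the unit vector in the direction $(\kappa_l,-1/2)$. For $l'\ne l$,
$$g_l^\top(\kappa_l,1)=\frac1{\sqrt5},\qquad g_{l'}^\top(\kappa_l,1)\le-\frac1{2\sqrt5},\qquad g_{l'}^\top g_l\ge0. \tag{8}$$

*Step 1: the tables.* Draw independent codewords $\omega^{l,i}$ from Lemma D.2, for $l\le L$ and $i\le m$. The sample points are indexed by triples $(l,i,p)$ with $p\in\mathcal I$. Their labels $\omega^{l,i}_p$ are independent uniform signs, and their number is $J\ge Lm^2/(4\nu)^\nu$.

Let $Y_l$ have columns $\omega^{l,i}/(\beta\sqrt m)$, with $\beta=C\sqrt{\ln m}$. By (A5), $\|Y_l\|\le1$ with probability at least $3/4$. If this fails, reset $Y_l=0$. The matrix
$$\Gamma_l=\tfrac1{\sqrt2}\big[\,I,\ -Y_l^\top,\ (I-Y_l^\top Y_l)^{1/2}\,\big]\in\mathbb R^{m\times3m}$$
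satisfies $\Gamma_l\Gamma_l^\top=I$.

The state contains a *register* $(\kappa,a,\chi,e)\in\mathbb R^{d_0+1}\times\mathbb R^{3m}\times\mathbb R^m\times\mathbb R$. For an orthogonal $O$ chosen below and $\eta=1/(5\sqrt{2\ln(4m^2L^2)})$, define
$$N_l(\kappa,a,\chi,e)=\frac12\Big(\frac{g_l^\top\kappa}{\sqrt m}\mathbf 1+\eta O\Gamma_la,\ \ \frac{g_l^\top\kappa}{\sqrt m}\mathbf 1-\eta O\Gamma_la\Big).$$
With $\alpha=\eta^2/2$, we have $N_l^\top N_l=\frac12g_lg_l^\top\oplus\alpha\Gamma_l^\top\Gamma_l\oplus0$. So $N_l$ is a contraction.

Let $\mathbf e_i$ be the $i$-th standard basis vector. Assign to point $(l,i,p)$ the vector
$$\bar u=\big((\kappa_l,1),\ (\mathbf e_i,0,0),\ \chi_p,\ 1\big).$$
It has norm $\sqrt5$ and does not depend on the labels. The vector $\hat s=(I+N_l^\top N_l)^{-1}\bar u$ does not depend on $O$, and its first two parts are
$$\hat\kappa=(\kappa_l,1)-\frac{g_l}{3\sqrt5},\qquad\hat a=\Big(I-\frac\alpha{1+\alpha}\Gamma_l^\top\Gamma_l\Big)(\mathbf e_i,0,0).$$
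The middle block of $\hat a$ is $\frac{\alpha}{2(1+\alpha)}Y_l\mathbf e_i$.

By (8), $g_l^\top\hat\kappa\ge1/5$, and $g_{l'}^\top\hat\kappa\le-1/5$ for $l'\ne l$. By (A3), choose $O$ so that $\eta\|O\Gamma_{l'}\hat a\|_\infty\le1/(5\sqrt m)$ for all $l,l',i$. Then $N_l\hat s\ge0$, and $N_{l'}\hat s\le0$ for $l'\ne l$. Consequently,
$$\hat s+\sum_{l'}N_{l'}^\top\phi(N_{l'}\hat s)=\bar u. \tag{9}$$

*Step 2: the recurrence.* Let $D_1'$ act on the register as follows. It selects the middle block of $a$, multiplies it by $2\beta(1+\alpha)(1-\theta)/\alpha$, and applies $D_1$ to the result together with $\chi$ and $e$. Rescale $D_1',D_2,D_3$ to have norm $1/2$, and call them $\bar D_1,\bar D_2,\bar D_3$.

Extend the state with two decoder stages $y^{(1)},y^{(2)}$ and a scalar accumulator $o$. Writing $y^{(0)}$ for the register, set
$$M(y^{(0)},y^{(1)},y^{(2)},o)=\Big((1-\theta)y^{(0)},\ \sqrt\theta\bar D_1y^{(0)},\ \bar D_2y^{(1)},\ (1-\theta)o+\sqrt\theta\bar D_3y^{(2)}\Big).$$
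This is a direct sum of three blocks, each of squared norm at most $(1-\theta)^2+\theta/4$. So $\|M\|\le1-\theta/2$.

Let $N$ act on the register as $\sqrt{\theta/(1-\theta)}$ times the stack of $N_1,\dots,N_L$. Let it act as $-I$ on the decoder stages, so that $G$ is the ReLU there, and let it ignore $o$. Since $L\le(1-\theta)/\theta$, the matrix $N$ is a contraction. Feed the constant input $u=\bar u/\sqrt5$ to the register, and read out $o$.

The update $y\mapsto G(My+u)$ contracts distances by $1-\theta/2$. It has a unique fixed point $y^*$, with $\|y^*\|\le2/\theta$ and
$$\|y_T-y^*\|\le2e^{-\theta T/2}/\theta. \tag{10}$$

By (9), the register value $s^*=\hat s/(\sqrt5\theta)$ solves $s^*=(1-\theta)G(s^*)+u$. The register part of $y^*$ is therefore $(s^*-u)/(1-\theta)$. After the selection and rescaling in $D_1'$, it becomes $(\beta Y_l\mathbf e_i,\chi_p,1)/(\sqrt5\theta)$. By homogeneity, the two factors $\sqrt\theta$ in $M$ cancel the leak $\theta$ of the accumulator. Hence
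$$o^*=\frac\mu\theta\,\mathrm{Dec}(\beta Y_l\mathbf e_i,\chi_p,1),\qquad\mu\ge\frac{c}{q^3\log^{3/2}(rT)},$$
where $\mu$ is deterministic.

By Lemma D.2(iii), and since $Y_l$ is reset with probability at most $1/4$, we have $\mathbb E[\omega^{l,i}_po^*]\ge\mu/(2\theta)$. For large $C_0$, the error in (10) is at most $\mu/(4\theta)$.

The state dimension is $k=d_0+9m+4$. Lemma D.1 gives a network of rank at most $k+1\le r$ and width $2mL+5m+1+2k\le w$, which we pad with zero neurons. Its inputs do not depend on the labels. This random network $f$ satisfies, at every sample point,
$$\mathbb E\big[\omega_p^{l,i}f(x^{l,i,p})\big]\ \ge\ \delta:=\frac{cT}{q^3\log^3(rT)}.$$

*Step 3: the Rademacher complexity.* If $n<J$, keep $n$ of the points and identify their labels with the Rademacher signs. This gives $\mathfrak R_n\ge\delta$.

Otherwise, repeat each point $\lfloor n/J\rfloor$ times and fill the sample with zero sequences. Let $\Sigma_j$ be the sum of the Rademacher signs on the copies of point $j$. Use its sign as the label, breaking ties at random, and draw the codewords conditionally on the labels. The magnitudes $|\Sigma_j|$ are independent of the labels and of the network. Khintchine's inequality gives $\mathbb E|\Sigma_j|\ge\frac12\sqrt{n/J}$, so $\mathfrak R_n\ge\frac\delta2\sqrt{J/n}$.

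Substitute $J\ge Lm^2/(4\nu)^\nu$, $L\ge c\min\{w/r,\ T/\log(rT)\}$ and the estimates of Step 0 to conclude. ∎

**Proof of Proposition 7.2.** Take $d=1$, all inputs equal to $1$, $U=\rho\mathbf 1\mathbf 1^\top/w$ and $W=v=\mathbf 1/\sqrt w$. Since $\tanh a\ge a-a^3/3$ for $a\ge0$, the values $y_t=v^\top h_t$ satisfy
$$y_t=\sqrt w\tanh\frac{\rho y_{t-1}+1}{\sqrt w}\ \ge\ \rho y_{t-1}+1-\frac{\tau^3}{3w}\ \ge\ \rho y_{t-1}+\frac23 .$$
Thus $y_T\ge\frac23(1-1/e)\tau\ge0.4\tau$. Both $v$ and $-v$ are allowed, so Khintchine's inequality gives $\mathfrak R_n\ge0.4\tau/\sqrt{2n}\ge\tau/(4\sqrt n)$. ∎
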